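# A Short Convergence Proof of Ensemble Gradient Descent With Errors for Logistic Regression on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ensemble gradient descent (GD) trains a logistic regression model on $B$ disjoint blocks of $m$ samples and averages the results. Cheon, Kim, Kim, and Song introduced it for training under homomorphic encryption. Their main theorem places the output within $O(1/\sqrt n)$ of the minimizer for all $n=Bm$ samples after $O(\log m)$ iterations, even if every iteration has a small error. We give a short, self-contained proof. It compares the $B$ runs with $B$ explicit points whose average is exactly the full-data minimizer, and it uses neither block minimizers nor limit theorems. We keep the original assumptions of smoothness, strong convexity, and suitable learning rates on a compact domain, taken to be convex and to contain a ball around the minimizer. For a randomly partitioned dataset whose features have a bounded fourth moment, and errors of size $O(1/m)$, we obtain distance $O(1/m)$ in probability. This is $O(1/\sqrt n)$ when $B=O(\sqrt n)$.

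**INDEX TERMS** Ensemble, gradient descent with errors, logistic regression, one-shot averaging, sampling without replacement.

## I. INTRODUCTION

Logistic regression is often trained on medical or financial records that cannot be disclosed. Homomorphic encryption (HE) lets a server do this training on ciphertexts, but it puts two demands on the optimization algorithm. The algorithm should use few iterations, since each one deepens the circuit. It should also tolerate errors, since the sigmoid is replaced by a polynomial and the arithmetic may be approximate.

Cheon, Kim, Kim, and Song [2] addressed both demands with ensemble GD. By their Theorem 1, the number of iterations needed for accuracy $O(1/\sqrt n)$ is logarithmic in the size of one block.

Their argument has several layers. Two theorems from [9] describe each run before and after it enters a region of small gradient. The resulting bounds on the loss are converted into distances to the block minimizers. These minimizers are asymptotically normal, and results on divide-and-conquer estimation connect their average to the full-data minimizer. The last step is substantial, because asymptotic normality alone allows each block a bias of $o(1/\sqrt m)$, which averaging does not reduce.

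### A. OUR CONTRIBUTION

We replace these layers by one comparison. Let $\widehat\beta$ minimize the full loss, let $H$ be the Hessian there, and let $C_b$ be the loss of block $b$. The points

$$p_b=\widehat\beta-H^{-1}\nabla C_b(\widehat\beta)$$

have average exactly $\widehat\beta$. For a random partition, $\nabla C_b(p_b)$ has expected norm $O(1/m)$. Finally, GD with errors on a strongly convex loss approaches any point at which the gradient is small. These three facts prove the theorem. The only tools are a contraction inequality, Taylor's formula, and the variance of a sample sum.

The statement in [2] takes several hypotheses from the surrounding text, and we make them explicit.

- We keep the conditions on smoothness, strong convexity, and learning rates in [2, Sec. III-C and Remark 4]. We read the "sufficiently large" compact domain there as a convex set containing a ball around $\widehat\beta$.
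- The independent blocks and the range $B=o(\sqrt n)$ in [2, Sec. III-B] are relaxed to a random partition of an arbitrary dataset and $B=O(\sqrt n)$. The conclusion holds in probability. Section IV-C shows that it is false if either restriction is simply dropped.
- The regularity of the features is left implicit in [2]. We need a bounded fourth moment, which is weaker than the condition on the features in [1], one of the works on which [2] relies.

Under these hypotheses we obtain a finite-sample bound with explicit constants.

### B. RELATED WORKS

The order $1/m$ of the cost of averaging is known. For independent samples, Zhang, Duchi, and Wainwright [12] bound the mean squared error of averaged minimizers by $O(1/n+1/m^2)$ under eighth-moment conditions. Battey *et al.* [1] compare the average with the full-data estimator in generalized linear models with bounded or sub-Gaussian features. Rosenblatt and Nadler [7] compute the second-order bias, and Shamir, Srebro, and Zhang [8] give lower bounds caused by bias. The analyses in [1], [7], and [12] localize the block minimizers near a population parameter and then expand them. The second-order terms in our proof are the familiar ones from those expansions. We evaluate them at explicit points, so we need no localization, population parameter, or separate analysis of $\widehat\beta$.

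The closest precedent for our choice of center is the work of Wang, Zhu, and Ma [10]. They study a single subsample estimator around the full-data estimator, conditionally on the data, and $p_b$ is the corresponding linear approximation. Averaging on a fixed dataset is studied for ridge regression in [11]. Using convexity to compare an estimator with its linear approximation is a classical idea [4].

Our two lemmas are also standard: the first is the contraction argument for GD with bounded noise [6], and the second is the finite-population variance bound [3]. Our contribution is the short route through these ingredients. The convergence of a single GD run with polynomial approximations under HE has recently been analyzed in [13].

### C. ROAD MAP

Section II fixes the setting and proves the two lemmas. Section III proves the theorem. Section IV examines its hypotheses and is not needed for the proof. Section V concludes.

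## II. BACKGROUNDS

### A. LOGISTIC REGRESSION ON A PARTITIONED DATASET

Let $\mathcal L=\{(x_i,y_i)\}_{1\le i\le n}$ be a dataset in $\mathbb R^d\times\{\pm1\}$ with $n=Bm\ge2$. Partition the indices into blocks $J_1,\dots,J_B$ of size $m$. With $\phi(s)=\log(1+e^{-s})$, put

$$f_i(\beta)=\phi(y_ix_i^T\beta),\qquad C_b=\frac1m\sum_{i\in J_b}f_i,\qquad C=\frac1B\sum_{b=1}^BC_b .$$

We write $\widehat\beta$ for a minimizer of $C$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Define

$$\kappa=\Big(\frac1n\sum_{i=1}^n\|x_i\|^4\Big)^{1/4},\qquad M_b=\frac1m\sum_{i\in J_b}\|x_i\|^3 .$$

By Jensen's inequality, $\frac1n\sum_i\|x_i\|^k\le\kappa^k$ for $1\le k\le4$.

In terms of the sigmoid $S(s)=1/(1+e^{-s})$, the first three derivatives of $\phi$ are $S-1$, $S(1-S)$, and $S(1-S)(1-2S)$. All are at most $1$ in absolute value. Hence $\|\nabla f_i\|\le\|x_i\|$, the Frobenius norm of $\nabla^2f_i$ is at most $\|x_i\|^2$, and Taylor's formula for $\phi'$ gives

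$$\|\nabla C_b(c+w)-\nabla C_b(c)-\nabla^2C_b(c)w\|\le\tfrac12M_b\|w\|^2\qquad(c,w\in\mathbb R^d).\tag{1}$$

### B. ENSEMBLE GRADIENT DESCENT WITH ERRORS

Starting from initial points $\beta_{b0}$, ensemble GD with errors computes

$$\beta_{b(k+1)}=\beta_{bk}-\gamma_k\nabla C_b(\beta_{bk})+e_b^{(k)},\qquad \widehat\beta_t^B=\frac1B\sum_{b=1}^B\beta_{bt}.$$

Fix a compact convex set $D$ of diameter $\Delta$, and constants $0<\ell\le L$, $\gamma>0$, and $E\ge0$. We consider the following conditions, for all $b$ and $k$.

- **(A1)** $\beta_{bk}\in D$.
- **(A2)** $\ell I\preceq\nabla^2C_b\preceq LI$ on $D$.
- **(A3)** $\gamma\le\gamma_k\le1/L$ and $\|e_b^{(k)}\|\le E$.

Condition (A2) is the Hessian form of the Lipschitz and strong convexity conditions of [2]. The initial points and errors are otherwise arbitrary, so they may be random or depend on the data. Set

$$\varepsilon_t=\Delta e^{-\gamma\ell t}+\frac{E}{\gamma\ell}.$$

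*Lemma 1:* Under (A1)–(A3), for every $p\in D$, every $b$, and every $t\ge0$,

$$\|\beta_{bt}-p\|\le\varepsilon_t+\|\nabla C_b(p)\|/\ell .$$

*Proof:* Let $u_k=\beta_{bk}-p$ and $A_k=\int_0^1\nabla^2C_b(p+su_k)\,ds$. Then

$$u_{k+1}=(I-\gamma_kA_k)u_k-\gamma_k\nabla C_b(p)+e_b^{(k)}.$$

The symmetric matrix $I-\gamma_kA_k$ has its eigenvalues in $[0,1-\gamma_k\ell]$. The last two terms have total norm at most $\gamma_k\ell\sigma$, where $\sigma=\|\nabla C_b(p)\|/\ell+E/(\gamma\ell)$. Therefore

$$\|u_{k+1}\|-\sigma\le(1-\gamma_k\ell)(\|u_k\|-\sigma).\tag{2}$$

Iterate, using $0\le1-\gamma_k\ell\le e^{-\gamma\ell}$ and $\|u_0\|\le\Delta$. ∎

### C. SAMPLING WITHOUT REPLACEMENT

*Lemma 2:* Let $a_1,\dots,a_N$ lie in a Euclidean space, let $J$ be a uniformly random $k$-subset of the indices, and let $X=\sum_{i\in J}a_i$. Then

$$\mathbb E\|X-\mathbb EX\|^2\le\frac kN\sum_{i=1}^N\|a_i\|^2 .$$

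*Proof:* Centering the $a_i$ preserves the left side and does not increase the right side, so assume $\sum_ia_i=0$. All pairs of distinct indices lie in $J$ with the same probability $\pi\ge0$. Thus

$$\mathbb E\|X\|^2=\frac kN\sum_i\|a_i\|^2+\pi\sum_{i\ne j}\langle a_i,a_j\rangle=\Big(\frac kN-\pi\Big)\sum_i\|a_i\|^2 .\qquad∎$$

## III. COMPARISON APPROACH FOR ENSEMBLE GRADIENT DESCENT

We first bound the error of the output by a quantity that depends only on the data and the partition. We then estimate its expectation.

### A. COMPARISON POINTS

Assume (A1)–(A3), and suppose that $D$ contains the closed ball of radius $r>0$ around a point $c$. For every $w\in\mathbb R^d$,

$$\|\beta_{bt}-c-w\|\le\varepsilon_t+\frac{\|\nabla C_b(c)+\nabla^2C_b(c)w\|}{\ell}+\Big(\frac{M_b}{2\ell}+\frac{2\Delta}{r^2}\Big)\|w\|^2 .\tag{3}$$

If $\|w\|\le r$, this is Lemma 1 at $p=c+w$ combined with (1). If $\|w\|>r$, the left side is at most $\Delta+\|w\|\le2\Delta\|w\|^2/r^2$, since $r\le\Delta$.

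Now take $c=\widehat\beta$, and write $H_b=\nabla^2C_b(\widehat\beta)$ and $H=\nabla^2C(\widehat\beta)$. Averaging (A2) gives $H\succeq\ell I$. Choose

$$w_b=-H^{-1}\nabla C_b(\widehat\beta).$$

Then $\nabla C_b(\widehat\beta)+H_bw_b=(H_b-H)w_b$. Moreover $\sum_bw_b=0$, because $\nabla C(\widehat\beta)=0$. Averaging (3) over the blocks therefore gives

$$\|\widehat\beta_t^B-\widehat\beta\|\le\varepsilon_t+Z,\qquad Z=\frac1B\sum_{b=1}^B\left[\frac{\|H_b-H\|\,\|w_b\|}{\ell}+\Big(\frac{M_b}{2\ell}+\frac{2\Delta}{r^2}\Big)\|w_b\|^2\right].\tag{4}$$

### B. STATISTICAL GUARANTEE FOR A RANDOM PARTITION

Keep the dataset fixed, let the partition be uniformly random, and assume $B\le m^3$. The matrix $H$ does not depend on the partition. We may assume $H\succeq\ell I$, since otherwise no partition satisfies (A2). Then $Z$ is defined for every partition, and the expectations below involve no conditioning on (A1)–(A3).

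Put $v_i=-H^{-1}\nabla f_i(\widehat\beta)$. These vectors satisfy $\sum_iv_i=0$, $\|v_i\|\le\|x_i\|/\ell$, and $mw_b=\sum_{i\in J_b}v_i$. Apply Lemma 2 to the $v_i$, and to the matrices $\nabla^2f_i(\widehat\beta)$ with the Frobenius norm. This gives

$$\mathbb E\|w_b\|^2\le\frac{\kappa^2}{\ell^2m},\qquad\mathbb E\|H_b-H\|^2\le\frac{\kappa^4}{m}.\tag{5}$$

It remains to treat $M_b\|w_b\|^2$. Given $j\in J_b$, the rest of the block is a uniform $(m-1)$-subset of the other $n-1$ indices. So $mw_b$ has conditional mean $\big(1-\frac{m-1}{n-1}\big)v_j$. By Lemma 2 and $\frac{m-1}{n-1}\le\frac mn$, its conditional variance is at most $m\kappa^2/\ell^2$. Consequently

$$\mathbb E\big[M_b\|w_b\|^2\big]=\frac1n\sum_j\|x_j\|^3\,\mathbb E\big[\|w_b\|^2\mid j\in J_b\big]\le\frac1n\sum_j\|x_j\|^3\,\frac{\|x_j\|^2+m\kappa^2}{\ell^2m^2}\le\frac{2\kappa^5}{\ell^2m},\tag{6}$$

where the last step uses $\|x_j\|^5\le m\kappa\|x_j\|^4$, which follows from $\|x_j\|\le n^{1/4}\kappa\le m\kappa$.

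### C. CONVERGENCE OF THE ENSEMBLE

By (5), (6), and the Cauchy–Schwarz inequality,

$$\mathbb EZ\le\frac Km,\qquad K=\frac{\kappa^3}{\ell^2}+\frac{\kappa^5}{\ell^3}+\frac{2\Delta\kappa^2}{r^2\ell^2}.$$

Markov's inequality gives $Z\le K/(\delta m)$ with probability at least $1-\delta$. Together with (4), this proves the following theorem.

***Theorem 1:*** *Let $\mathcal L$ be a dataset of size $n=Bm$, with $B\le m^3$, whose logistic loss has a minimizer $\widehat\beta$. Fix $D,\ell,L,\gamma,E$ as in Section II-B, with $D$ containing the ball of radius $r>0$ around $\widehat\beta$, and let $0<\delta<1$. Partition $\mathcal L$ uniformly at random into $B$ blocks of size $m$. With probability at least $1-\delta$, every execution of ensemble GD with errors that satisfies (A1)–(A3) obeys*

$$\|\widehat\beta_t^B-\widehat\beta\|\le\Delta e^{-\gamma\ell t}+\frac E{\gamma\ell}+\frac K{\delta m}\qquad\text{for all }t\ge0 .$$

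*In particular, if $E\le\gamma\ell/m$ and $t\ge(\log m)/(\gamma\ell)$, then*

$$\|\widehat\beta_t^B-\widehat\beta\|\le\Big(\Delta+1+\frac K\delta\Big)\frac Bn .$$

*Thus, for fixed $\delta$ and bounded $\kappa,\Delta,1/r,1/\ell,1/\gamma$, the distance after $O(\log m)$ iterations is $O(1/\sqrt n)$ if $B=O(\sqrt n)$, and $o(1/\sqrt n)$ if $B=o(\sqrt n)$.*

The condition $B\le m^3$ is automatic for large $n$ when $B=O(\sqrt n)$.

*Remark 1:* The theorem covers independent, identically distributed samples with a partition fixed in advance, which is the setting of [2]. Shuffling such a sample does not change its law, so the partition may be treated as uniformly random given the unordered sample. If $\mathbb E\|x_1\|^4<\infty$, then $\kappa$ is bounded in probability. The labels need not follow a logistic model.

*Remark 2:* For bounded $B$, a second moment is enough. Lemma 1 at $p=\widehat\beta$ bounds the distance by $\varepsilon_t+\frac1{B\ell}\sum_b\|\nabla C_b(\widehat\beta)\|$. By Lemma 2, the second term has expectation at most $(\frac1n\sum_i\|x_i\|^2)^{1/2}/(\ell\sqrt m)$.

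## IV. DISCUSSION OF THE HYPOTHESES

### A. VALIDITY OF THE CONDITIONS

Like [2], Theorem 1 assumes (A1) and (A2). The two lemmas also show when these conditions hold.

Suppose that the $x_i$ span $\mathbb R^d$. Let $D$ be a ball around $\widehat\beta$, of any radius $r>0$, that contains the initial points. Put $a_i=\min_{\beta\in D}\phi''(y_ix_i^T\beta)>0$ and

$$Q=\frac1n\sum_ia_ix_ix_i^T,\qquad P=\frac1{4n}\sum_ix_ix_i^T,\qquad\ell=\tfrac12\lambda_{\min}(Q),\qquad L=\lambda_{\max}(P)+\ell .$$

Since $\phi''\le1/4$, the corresponding block averages satisfy $Q_b\preceq\nabla^2C_b\preceq P_b$ on $D$. By Lemma 2, Chebyshev's inequality, and a union bound, the inequalities

$$\|Q_b-Q\|\le\ell,\qquad\|P_b-P\|\le\ell,\qquad\|\nabla C_b(\widehat\beta)\|\le\ell r/2$$

hold for all $b$, except with probability at most

$$\frac Bm\Big(\frac{2\kappa^4}{\ell^2}+\frac{4\kappa^2}{\ell^2r^2}\Big).$$

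The first two inequalities imply (A2). If (A3) holds with $E\le\gamma\ell r/2$, the third gives $\sigma\le r$ in (2) for $p=\widehat\beta$. Inequality (2) needs only the current iterate to lie in $D$, so (A1) follows by induction. For bounded $\kappa,1/\ell,1/r$, the failure probability tends to zero when $B=o(\sqrt n)$.

### B. FIXED PARTITIONS UNDER THE LOGISTIC MODEL

The randomness can also come from the labels alone. Fix the features and any partition. Let the labels be independent with $\Pr(y_i=y)=S(yx_i^T\beta^*)$. Suppose that a fixed $D$ contains the ball of radius $r$ around $\beta^*$ and satisfies (A2). This condition does not involve the labels, because $\phi''$ is even.

Write $g_b=\nabla C_b(\beta^*)$ and $H_b^*=\nabla^2C_b(\beta^*)$. Summing over the two values of each label shows that $g_b$ has mean zero and covariance $H_b^*/m$. The vectors $w_b=-(H_b^*)^{-1}g_b$ are then independent and centered. With $\bar w$ denoting their average,

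$$\mathbb E\|w_b\|^2\le\frac d{\ell m},\qquad\mathbb E\|\bar w\|^2\le\frac d{\ell n},\qquad\mathbb E\|\nabla C(\beta^*)\|^2\le\frac{dL}n .$$

Use (3) with $c=\beta^*$ and $w=w_b$, so that its middle term vanishes. If $\widehat\beta\in D$, strong convexity also gives $\|\widehat\beta-\beta^*\|\le\|\nabla C(\beta^*)\|/\ell$. Hence, whenever $\widehat\beta\in D$ and (A1) and (A3) hold,

$$\|\widehat\beta_t^B-\widehat\beta\|\le\varepsilon_t+\|\bar w\|+\frac{\|\nabla C(\beta^*)\|}{\ell}+\frac1B\sum_b\Big(\frac{M_b}{2\ell}+\frac{2\Delta}{r^2}\Big)\|w_b\|^2 .$$

With $\mu_3=\frac1n\sum_i\|x_i\|^3$, the terms after $\varepsilon_t$ have total expectation at most

$$\frac{2\sqrt{dL}}{\ell\sqrt n}+\Big(\frac{\mu_3}{2\ell}+\frac{2\Delta}{r^2}\Big)\frac d{\ell m}.$$

For bounded constants, $B=O(\sqrt n)$, and $E,t$ as in Theorem 1, the distance is again $O(1/\sqrt n)$ in probability. Only a third moment is used here.

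### C. NECESSITY OF THE RESTRICTIONS ON THE BLOCKS

Take $d=1$, $x_i=1$, $E=0$, $\gamma_k=1$, $D=[0,3]$, and any initial points in $[2.5,3]$. Let $q_b$ be the fraction of positive labels in block $b$, let $\bar q$ be the average of the $q_b$, and suppose that every $q_b$ lies in $[0.6,0.9]$.

Then $C_b'=S-q_b$ and $\widehat\beta=\psi(\bar q)$, where $\psi(q)=\log\frac q{1-q}$. The update map of block $b$ is increasing, fixes $\psi(q_b)$, and lowers every larger point. The iterates therefore stay in $[\psi(q_b),3]$, and (A1)–(A3) hold with $\ell=\phi''(3)$, $L=1/4$, and $r=0.4$. Since $\psi''\ge2$ on $[0.6,0.9]$, for every $t$ we have

$$\widehat\beta_t^B-\widehat\beta\ge\frac1B\sum_b\psi(q_b)-\psi(\bar q)\ge\frac1B\sum_b(q_b-\bar q)^2 .\tag{7}$$

First take $B=2$, $q_1=0.6$, and $q_2=0.9$. The distance is at least $0.0225$, however large $n$ is. So the conclusion cannot hold for all datasets and all partitions.

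Next let the labels be independent and positive with probability $3/4$, and let $m\to\infty$ with $B/m\to\infty$ and $B\le m^3$. Hoeffding's inequality [5] gives $\Pr(|q_b-3/4|>s)\le2e^{-2ms^2}$, so all $q_b$ lie in $[0.6,0.9]$ with probability tending to one. The variables $m(q_b-3/4)^2$ are independent, with mean $3/16$ and bounded variance, while $\mathbb E[m(\bar q-3/4)^2]=3/(16B)$. Thus $m$ times the right side of (7) tends to $3/16$ in probability. Since $\sqrt n/m=\sqrt{B/m}\to\infty$, we get $\sqrt n\,|\widehat\beta_t^B-\widehat\beta|\to\infty$ in probability. The range $B=O(\sqrt n)$ therefore cannot be enlarged in general.

## V. CONCLUSIONS

Under the hypotheses of Theorem 1, the convergence of ensemble GD with errors follows by comparing each run with an explicit point of small gradient. These points average exactly to the full-data minimizer, so the probabilistic part of the proof reduces to the variance of a sample sum.

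Like the theorem of [2], our result concerns plain GD and does not cover the accelerated method used in the experiments there. An analogue of Lemma 1 for that method would suffice, since the rest of the proof of Theorem 1 does not use the update rule.

## REFERENCES

[1] H. Battey, J. Fan, H. Liu, J. Lu, and Z. Zhu, "Distributed estimation and inference with statistical guarantees," arXiv:1509.05457, 2015.

[2] J. H. Cheon, D. Kim, Y. Kim, and Y. Song, "Ensemble method for privacy-preserving logistic regression based on homomorphic encryption," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2866697.

[3] W. G. Cochran, *Sampling Techniques*, 3rd ed. New York, NY, USA: Wiley, 1977.

[4] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," Tech. Rep., 1993, arXiv:1107.3806.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

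[6] B. T. Polyak, *Introduction to Optimization*. New York, NY, USA: Optimization Software, 1987.

[7] J. Rosenblatt and B. Nadler, "On the optimality of averaging in distributed statistical learning," arXiv:1407.2724, 2014.

[8] O. Shamir, N. Srebro, and T. Zhang, "Communication efficient distributed optimization using an approximate Newton-type method," arXiv:1312.7853.

[9] Y. Song, D. Kim, and S. Gao, "A note on the convergence analysis of low-precision stochastic gradient descent," Tech. Rep., 2018, as cited in [2].

[10] H. Wang, R. Zhu, and P. Ma, "Optimal subsampling for large sample logistic regression," arXiv:1702.01166, 2017.

[11] S. Wang, A. Gittens, and M. W. Mahoney, "Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging," arXiv:1702.04837, 2017.

[12] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013, arXiv:1209.4129.

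[13] Y. Zhou *et al.*, "Revisiting ML training under fully homomorphic encryption: Convergence guarantees, differential privacy, and efficient algorithms," arXiv:2605.27782, 2026.
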